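# A Short Thinning Lemma: Tail Estimates and Applications for LP-Type Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimum of a random sample of constraints tends to violate few of the remaining ones. For nondegenerate LP-type problems, Gärtner and Welzl made this precise by a Chernoff-type tail estimate. Their proof determines the exact distribution of the number of violators and then analyzes a model problem.

We obtain the estimate from a single experiment: discard part of the sample by tossing coins, and bound one probability from both sides. The argument gives a slightly better bound and does not need nondegeneracy. It assumes that the samples have a defined optimal value. It also shortens the analysis of *multiple pricing*, started from a basis with a defined value, and extends its tail estimate to degenerate problems.

An appendix uses a less elementary method for nondegenerate problems whose samples may have undefined value, a case that the original statement admits but its proof does not cover.

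## 1. Introduction

Expectations in randomized geometric optimization are by now easy to bound. If an LP-type problem has $n$ constraints and combinatorial dimension $d$, a double count shows that the optimum of $r$ random constraints violates at most $d(n-r)/(r+1)$ others on average. This is the sampling lemma of Gärtner and Welzl [13].

The distribution of the number $V_r$ of violators has required more work. The main tail estimate of [13, Theorem 4.8] says that for nondegenerate problems, $r\ge d$ and $\lambda\ge0$,

$$\operatorname{prob}\Big(V_r\ge(1+\lambda)d\,\frac nr\Big)\le\exp\Big(-\frac{\lambda^2}{2(1+\lambda)}\,d\Big).\tag{1}$$

Whether (1) survives degeneracy is left open there.

Our aim is a proof of (1) that is about as short as the proof of the sampling lemma. It uses one property of a basis: deleting constraints outside the basis does not change the violators. This holds with or without degeneracy, as long as the sample has a defined value.

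### The Thinning Lemma

Let $S$ be a set of size $n$, and let $W$ assign to each $R\subseteq S$ a set $W(R)\subseteq S\setminus R$. We call $K\subseteq R$ a *core* of $R$ if

$$W(Q)=W(R)\qquad\text{whenever }K\subseteq Q\subseteq R.$$

A *random sample of size $r$* is a uniformly chosen $r$-element subset of $S$.

**Lemma 1.1 (Thinning Lemma).** *Let $1\le r\le n$, and suppose that every $r$-element set has a core of size at most $d$. For a random sample $R$ of size $r$ and any $\lambda\ge0$,*

$$\operatorname{prob}\Big(|W(R)|\ge(1+\lambda)d\,\frac nr\Big)\le(1+\lambda)^de^{-\lambda d}\le\exp\Big(-\frac{\lambda^2}{2(1+\lambda)}\,d\Big).$$

*Proof.* Put $k=(1+\lambda)dn/r$; we may assume $k\le n$. Keep each element of $R$ independently with probability $p=1/(1+\lambda)$. Let $Q$ be the set of kept elements, and let $m=r-|Q|$. Consider the event

$$A:\qquad |W(Q)|\ge k,\ \text{ and no discarded element lies in }W(Q).$$

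*Condition on $R$*, with $|W(R)|\ge k$. With probability at least $p^d$, a core of $R$ is kept. Then $W(Q)=W(R)$, which is disjoint from $R$, so $A$ occurs. Hence

$$\operatorname{prob}(A)\ge p^d\operatorname{prob}(|W(R)|\ge k).$$

*Condition on $Q$*, with $|W(Q)|\ge k$. All $r$-element supersets of $Q$ are equally likely to be $R$, so the discarded elements are $m$ draws without replacement from $S\setminus Q$. Until $W(Q)$ is hit, each draw hits it with probability at least $k/n$. Thus $\operatorname{prob}(A\mid Q)\le(1-k/n)^m$, and this is trivially true for the other sets $Q$ as well. As $m$ is binomial with parameters $r$ and $1-p$,

$$\operatorname{prob}(A)\le E\Big(\big(1-\tfrac kn\big)^m\Big)=\Big(1-(1-p)\frac kn\Big)^r\le e^{-(1-p)kr/n}=e^{-\lambda d}.$$

Comparing the two bounds gives the first inequality. The second follows from

$$\lambda-\ln(1+\lambda)=\int_0^\lambda\frac{t}{1+t}\,dt\ge\frac{\lambda^2}{2(1+\lambda)}.\qquad\square$$

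In words, keeping the core costs a factor $(1+\lambda)^d$. In return, the discarded elements become a fresh test of the solution, which a solution with many violators passes with probability at most $e^{-\lambda d}$.

Section 2 compares the lemma with earlier arguments. Section 3 checks that bases of LP-type problems are cores, which is all that is needed to obtain the tail estimate in Section 4. Section 5 applies the lemma to multiple pricing. Undefined values are treated in the Appendix, on which nothing else depends.

## 2. Relatives of the Thinning Lemma

### Exact Distributions

The proof of (1) in [13] has four steps.

1. The problem is made regular by a construction of Matoušek [14].
2. Following Clarkson [9] and Matoušek, a triangular linear system shows that the distribution of $V_r$ depends only on $n$, $d$ and $r$.
3. For one model problem, $V_r$ is compared with a sum of independent indicators.
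4. A Chernoff bound is applied to that sum.

None of these steps occurs in our proof. For convex programs and independent samples, the counterpart of the exact distribution is the binomial bound of Campi and Garatti [7].

### Exponential Decay

Comparing a sample with a smaller one is an old idea. Clarkson and Shor [11] exploit the chance that the defining elements of a configuration survive sampling. Proofs of the exponential decay lemma of Chazelle and Friedman [8], such as that of Agarwal et al. [1], compare two sample sizes to bound the expected number of heavy cells. Lemma 1.1 is a variant of this technique.

### Stable Compression and Scenario Optimization

In learning theory, having small cores is called *stability* of a compression scheme. For independent samples, Bousquet et al. [3] split the sample into $2d$ blocks, keep $d$ blocks that contain the core, and use the others as a test. This is the mechanism of our proof, but their constants are too weak for (1).

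The closest results come from scenario optimization, again with independent samples. The bound of Garatti and Campi [12] on the probability of violating more than a fraction $\varepsilon$ of the constraints specializes to

$$\min_{d\le s\le r}\ \binom rd\binom sd^{-1}(1-\varepsilon)^{r-s},\tag{2}$$

see [6, equation (17)]. Berger [2] gives elementary bounds of this kind. Paccagnan and Tirlea [16] prove a related bound by a recursion in the sample size, and Calafiore [6, equation (8)] obtains such a recursion by deleting one random observation. Calafiore also determines sharp bounds for LP-type problems in terms of the observed basis size, including a version without replacement. All of these allow degeneracy, so we claim no priority for exponential tails in the degenerate case.

To get from (2), or from a recursion, to an estimate like (1), one must still choose an integer subsample size, estimate the resulting product, and adapt the argument to sampling without replacement. Our contribution is to let coins choose the subsample. The ratio of binomial coefficients then becomes $p^{-d}$, nothing is rounded or iterated, and the binomial theorem delivers the Chernoff-type bound directly.

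## 3. LP-Type Problems

We use the framework of Sharir and Welzl [17] in the form given in [13]. Let $\varphi$ map the subsets of $S$ to a totally ordered set, extended by a least element $\perp$ that stands for an undefined value. The *violators* of $R\subseteq S$ are the elements of

$$V(R):=\{s\in S\setminus R\mid\varphi(R\cup\{s\})\ne\varphi(R)\}.$$

We write $V_r$ for $|V(R)|$ when $R$ is a random sample of size $r$.

**Definition 3.1.** The pair $(S,\varphi)$ is an *LP-type problem* if, for all $Q\subseteq R\subseteq S$,

(i) $\varphi(Q)\le\varphi(R)$ (*monotonicity*), and

(ii) $\varphi(Q)=\varphi(R)\ne\perp$ implies $V(Q)=V(R)$ (*locality*).

A *basis* of $R$ is an inclusion-minimal subset with the same value as $R$. The *combinatorial dimension* $d$ is the largest size of a basis. The problem is *nondegenerate* if each set with at least $d$ elements has just one basis, and *regular* if all bases of such sets have $d$ elements.

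**Fact 3.2.** *Let $\varphi(R)\ne\perp$. Then*

(i) *every basis of $R$ is a core of $R$ with respect to $V$, and*

(ii) *$\varphi(S\setminus V(R))=\varphi(R)$.*

*Proof.* If $B$ is a basis of $R$ and $B\subseteq Q\subseteq R$, then $\varphi(Q)=\varphi(R)$ by monotonicity, and $V(Q)=V(R)$ by locality. For (ii), add the nonviolators to $R$ one at a time. Each step preserves the value and hence, by locality, the set of violators. $\square$

## 4. Tail Estimates

**Theorem 4.1.** *Let $(S,\varphi)$ be an LP-type problem, degenerate or not, with $|S|=n$ and combinatorial dimension $d$. Let $1\le r\le n$, and assume that no $r$-element set has value $\perp$. For any $\lambda\ge0$,*

$$\operatorname{prob}\Big(V_r\ge(1+\lambda)d\,\frac nr\Big)\le(1+\lambda)^de^{-\lambda d}\le\exp\Big(-\frac{\lambda^2}{2(1+\lambda)}\,d\Big).$$

*Proof.* By Fact 3.2(i), Lemma 1.1 applies with $W=V$. $\square$

### Degenerate Problems

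For degenerate problems, the estimate in [13, Theorem 4.10] has an additional logarithmic factor in its threshold. Theorem 4.1 removes it.

The route to this result proposed in [13] was to show that nondegenerate problems have the heaviest tails, but that is false. Take the smallest enclosing disk problem for the four corners of a square, a standard degenerate example (compare [15]). Here $d=2$, and each of the four sides has two violators, so $\operatorname{prob}(V_2\ge2)=2/3$. The formula in [13, Theorem 4.1] gives $1/2$ for regular, nondegenerate problems with these parameters. Calafiore [6] studies this gap in general.

### Undefined Values

If locality also holds for sets of value $\perp$, then $\perp$ can be renamed and treated as an ordinary value, and Theorem 4.1 applies. The theorem also applies to every regular problem with $r\ge d\ge1$, since a set of value $\perp$ has the empty basis. As the proof in [13] works by passing to a regular problem, Theorem 4.1 covers everything that proof does.

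The passage to a regular problem can fail in the presence of $\perp$. Let $S=\{1,2,3,4\}$, with $\varphi(R)=0$ if $\{1,2\}\subseteq R$, and $\varphi(R)=\perp$ otherwise. The construction in [13] pads small bases with the largest available elements. It gives $\{3,4\}$ and $\{1,3,4\}$ the same value, although $2$ violates only the latter. The *statement* of [13, Theorem 4.8] nevertheless admits such problems, so we prove it for them in the Appendix.

## 5. Multiple Pricing and Clarkson's Reduction Scheme

The main application in [13] is the following simplification of an algorithm by Clarkson [10]. Let $(S,\varphi)$ be an LP-type problem with $|S|=n$ and combinatorial dimension $d\ge1$. Fix a starting basis $B_0$ with $\varphi(B_0)\ne\perp$, and put

$$b=|B_0|\le d,\qquad S'=S\setminus B_0,\qquad D=\binom{d+1}2.$$

**Algorithm 5.1** [13]. Draw a random sample $R\subseteq S'$ of size $r$, and set $G_0=R\cup B_0$. In round $i=1,2,\dots$, compute a basis $B_i$ of $G_{i-1}$, and set

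$$U_i=V(B_i),\qquad G_i=G_{i-1}\cup U_i.$$

As soon as $U_i=\emptyset$, return $B_i$.

All working sets $G_i$ contain $B_0$, so their values are defined. By Fact 3.2, the result is a basis of $S$, and $U_i=V(G_{i-1})$ does not depend on which bases are chosen. For any $R\subseteq S'$ we may therefore define

$$W(R):=U_1\cup U_2\cup\cdots\ \subseteq\ S'\setminus R.$$

The final working set is $G=B_0\cup R\cup W(R)$, and we want it to be small.

In [13], and in the extension to violator spaces by Brise and Gärtner [4], this is shown by turning the algorithm into a new problem, whose axioms and nondegeneracy are then verified. We only need a core. The set we use, and the count of its elements, come from [13].

**Lemma 5.2.** *The algorithm performs at most $d+1$ rounds, and every $R\subseteq S'$ has a core of size at most $D$ with respect to $W$.*

We first show how the analysis follows. The next theorem gives Theorems 5.5 and 5.6 of [13], where the first formula is written for $b=d$ and the tail estimate assumes nondegeneracy.

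**Theorem 5.3.** *In the setting above, for $r\le n-b$,*

$$E(|G|)\le D\,\frac{n-b-r}{r+1}+r+b.$$

*If $r=\lceil d\sqrt{n/2}\,\rceil\le n-b$, then $E(|G|)\le2(d+1)\sqrt{n/2}$, and for any $\lambda\ge0$,*

$$\operatorname{prob}\Big(|G|\ge(2+\lambda)(d+1)\sqrt{n/2}\Big)\le\exp\Big(-\frac{\lambda^2}{2(1+\lambda)}\,D\Big).$$

*Proof.* If $s\in W(R)$, then $W(R\cup\{s\})\ne W(R)$, so $s$ lies in every core of $R\cup\{s\}$. Counting the pairs $(R,s)$, as in the sampling lemma, gives

$$\binom{n-b}rE(|W(R)|)\le D\binom{n-b}{r+1},$$

which is the first claim.

Put $h=\sqrt{n/2}$. If $d+1>h$, then $2(d+1)h>n\ge|G|$, and the other claims are trivial. Otherwise,

$$r+b\le dh+1+d\le(d+1)h\qquad\text{and}\qquad Dn/r\le(d+1)h.$$

This bounds the expectation. It also shows that $|G|\ge(2+\lambda)(d+1)h$ forces $|W(R)|\ge(1+\lambda)D(n-b)/r$. Now apply Lemma 1.1 on $S'$, with $D$ in place of $d$. $\square$

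*Proof of Lemma 5.2.* Suppose that round $i$ is executed, and let $j<i$. Then $B_i$ meets $U_j$, since otherwise Fact 3.2(ii) would give

$$\varphi(G_{i-1})=\varphi(B_i)\le\varphi(S\setminus U_j)=\varphi(G_{j-1})<\varphi(G_j)\le\varphi(G_{i-1}).$$

The sets $R,U_1,U_2,\dots$ are pairwise disjoint, so $|B_i\cap R|\le d-(i-1)$. Hence $i\le d+1$, and $K:=R\cap(B_1\cup B_2\cup\cdots)$ has at most $D$ elements.

Let $K\subseteq Q\subseteq R$. The set $T=R\setminus Q$ is disjoint from all $B_i$ and all $U_i$. The run on $Q$ starts with $G_0\setminus T$. If it enters round $i$ with $G_{i-1}\setminus T$, this set lies between $B_i$ and $G_{i-1}$. It therefore has violator set $U_i$, and the round ends with $G_i\setminus T$. By induction, both runs find the same violators in every round, so $W(Q)=W(R)$. $\square$

## 6. Conclusion

The tail estimate (1) needs only small cores. Neither their uniqueness nor the order of the values enters the proof of Lemma 1.1, and this is why the lemma applies to a whole run of an algorithm as easily as to a single optimum.

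The lemma does not replace the exact distribution of [13] or the sharp bounds of [6], which are finer than a Chernoff-type estimate. We also do not know an equally elementary argument for the case treated below.

## Appendix. Samples with Undefined Value

**Theorem A.1.** *Inequality (1) holds for every nondegenerate LP-type problem with $1\le d\le r\le n$ and every $\lambda\ge0$, even if samples may have value $\perp$.*

For $d=0$, the right-hand side of (1) equals $1$, so this completes [13, Theorem 4.8] as stated. We bound binomial moments, as in [13, Theorem 4.4], using Stanley's method for upper bound theorems [18].

We need one standard fact [5, Proposition 1.1.4]. If $0\to N'\to N\to M\to0$ is an exact sequence of modules, it stays exact after reduction modulo an $M$-regular sequence of ring elements.

**Lemma A.2.** *Let the problem be nondegenerate, let $L\subseteq S$ with $|L|\ge d\ge1$, and let $j\ge1$. At most $\binom{d+j-1}j$ sets $J\subseteq L$ of size $j$ satisfy $J\subseteq V(L\setminus J)$.*

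*Proof.* Let $P=\mathbb R[x_s:s\in L]$. For a monomial $\mu$, let $R(\mu)$ be the set of $s\in L$ such that $x_s$ does not divide $\mu$. Put the monomials with $\varphi(R(\mu))=\perp$, if any, into one class. Classify the others by the pair $(\varphi(R(\mu)),V(R(\mu)))$, and list all classes by nondecreasing value.

Multiplication by a variable either keeps a monomial in its class or strictly lowers its value. So the first $i$ classes span an ideal $I_i$, with $I_0=0$. Put $M_i=I_i/I_{i-1}$. If $J\subseteq V(L\setminus J)$, then dividing $\prod_{s\in J}x_s$ by any of its variables raises the value. This monomial is therefore a minimal generator of its module $M_i$. It suffices to bound the total number of minimal generators of degree $j$.

Map the linear forms of $P$ linearly onto $\mathbb R^d$ so that any $d$ variables have independent images, and let $\Theta$ be the kernel. Then $P/\Theta P$ is a polynomial ring in $d$ variables. We claim that for each class $i$ of value other than $\perp$, some basis of $\Theta$ is an $M_i$-regular sequence.

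Let $U$ be the violator set of the class, and let $C=L\setminus U$. By Fact 3.2(ii), monotonicity and locality, the class consists of those $\mu$ for which $R(\mu)$ lies in $C$ and contains a basis of $C$. All bases of $C$ lie in a common $d$-element set $F\subseteq L$: if $|C|\ge d$ there is only one basis, and otherwise we can take $F\supseteq C$. On the variables outside $F$, membership in the class only demands divisibility by one fixed monomial. Up to a shift of degrees, therefore,

$$M_i\cong M'[x_s:s\in L\setminus F]$$

for some module $M'$ over $\mathbb R[x_s:s\in F]$. The space $\Theta$ has a basis $x_s-\ell_s$, $s\in L\setminus F$, where the $\ell_s$ are linear forms in the variables of $F$. Each of these is monic in its own variable, so they form an $M_i$-regular sequence, as claimed.

Consequently, the sequences $0\to I_{i-1}\to I_i\to M_i\to0$ stay exact modulo $\Theta$. For the class of $\perp$ this is trivial, since it comes first. Adding dimensions in degree $j$ gives

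$$\sum_i\dim(M_i/\Theta M_i)_j=\dim(P/\Theta P)_j=\binom{d+j-1}j.$$

The minimal generators of $M_i$ stay linearly independent modulo $\Theta M_i$, and the lemma follows. $\square$

*Proof of Theorem A.1.* Put $k=\lceil(1+\lambda)dn/r\rceil$ and $j=\lceil\lambda d\rceil\le k$. We may assume $\lambda>0$ and $k\le n-r$. Count the pairs $(R,J)$ with $|R|=r$, $|J|=j$ and $J\subseteq V(R)$ according to $L=R\cup J$. By Lemma A.2,

$$\operatorname{prob}(V_r\ge k)\le\frac{\binom n{r+j}\binom{d+j-1}j}{\binom nr\binom kj}=\prod_{i=0}^{j-1}\frac{n-r-i}{k-i}\cdot\frac{d+i}{r+1+i}.$$

For $i<\lambda d$ we have $in\le kr$, and hence $(n-r-i)/(k-i)\le n/k$. The $i$th factor is thus at most

$$\frac{d+i}{(1+\lambda)d}\le\exp\Big(-\frac{\lambda d-i}{(1+\lambda)d}\Big).$$

Since $\sum_{i=0}^{j-1}(\lambda d-i)\ge(\lambda d)^2/2$, inequality (1) follows. $\square$
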